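# Joint Distribution of the Encoder Embedding for General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph encoder embedding is known to be asymptotically normal one vertex at a time, for dense graphs with a fixed number of classes. We determine the joint distribution of almost all vertex embeddings, in total variation. The edge weights may be integer-valued or have a continuous component, every edge may have its own law, the number of classes may grow, and the degrees may be as small as a multiple of $\log n$. We prove that the embedding has a Gaussian copula, with an error bound of optimal order. We then compute its limiting distance from the normal distribution, which gives the exact number of vertices that can be treated as jointly normal. As a consequence, we bound the excess error of discriminant analysis.

## 1 Introduction

Graph data are often analyzed by first mapping each vertex to a point in Euclidean space. When some vertices carry class labels, the encoder embedding of Shen, Wang and Priebe (2023) does so by recording the average edge weight from a vertex to each class. They proved a central limit theorem under three binary graph models.

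Shen (2024, Theorem 1) extended this theorem to a general graph model: given its latent variable, the embedding of one vertex is asymptotically normal. The convergence is in distribution, the graph is dense, and the number of classes is fixed. The theory for later variants of the method also proceeds vertex by vertex (Shen et al., 2024, 2025). A classifier, however, is trained on many vertices at once, and their embeddings share edges.

In this paper we find the joint law of $r$ vertex embeddings. Let $K$ be the number of classes, $m$ the class size, $\rho$ the edge density, and $d=m\rho$.

- The joint law is within $Cr/(m\sqrt d)$, in total variation, of the Gaussian copula with the same marginals (Theorem 1). This order cannot be improved (Proposition 1). For fixed $K$, the error for any fixed proportion below one of each class is $O(d^{-1/2})$, the order of the Berry–Esseen error for a single entry.
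- For skewed weights, the distance from the normal distribution is $2\Phi(\sqrt\Lambda/2)-1+o(1)$, where $\Lambda$ is one sixth of the sum of the squared skewnesses of the entries. Joint normality therefore holds if and only if $rK=o(d)$ (Theorem 2).
- Under the conditioning used by Shen, the central limit theorem holds in total variation, with a rate, and jointly over a growing number of vertices (Theorem 3).

Total variation requires some randomness in the edge weights, so noiseless distance and kernel matrices are not covered.

The closest earlier work concerns degree sequences, which correspond to $K=1$. McKay and Wormald (1997) and Liebenau and Wormald (2024) describe the degree sequence of the Erdős–Rényi graph through conditioned binomial variables. Complex integration gives asymptotic counts of graphs with given degrees in dense, inhomogeneous settings (Barvinok and Hartigan, 2013; Isaev and McKay, 2018), and for degrees that are a power of $n$ (Isaev and McKay, 2025). Where they apply, these formulas are pointwise and include every vertex, and special cases of our theorems can presumably be extracted from them. To our knowledge, no earlier result allows general edge laws, or inhomogeneous graphs of logarithmic degree. Recent high-dimensional central limit theorems allow very many entries, but control only the probabilities of rectangles (Aronow and Lopatto, 2026; Chernozhukov et al., 2026).

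Our proof uses several classical ideas: splitting off a smooth part of each summand (McDonald, 1979; Bally and Caramellino, 2016), the saddlepoint approximation (Daniels, 1954), Lindeberg replacement, the representation of the score of a sum as a conditional expectation (Stam, 1959), and Le Cam's expansion of likelihood ratios. The main new step is an interpolation between the directed and the undirected graph. It preserves every marginal, and we show that its score is close to that of a Gaussian family even when the embedding itself is far from Gaussian.

## 2 General Graph Model and Encoder Transformation

### 2.1 Model Definition

Each vertex $i\in[n]$ has a fixed class $Y_i\in[K]$ and a latent variable $X_i$. The latent variables are independent, with laws determined by the classes. Given them, the weights
$$\mathbf A(i,j)=\mathbf A(j,i)=\kappa(X_i,X_j),\qquad i<j,$$
are independent evaluations of a random pairwise function $\kappa$, and $\mathbf A(i,i)=0$. All parameters may depend on $n$.

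Except in Theorem 3, we condition on all latent variables. The weights are then independent, and their laws may all differ.

### 2.2 Examples

Let $P(x,u)$ be a symmetric function bounded away from $0$ and $1$. The following models satisfy the conditions on edge laws in Section 3.1.

- Binary graphs: $\kappa(x,u)=\operatorname{Bernoulli}(\rho P(x,u))$. These include stochastic block models, their degree-corrected versions, and random dot product graphs.
- Weighted graphs: $\kappa(x,u)=Q\cdot\operatorname{Bernoulli}(\rho P(x,u))$, where $Q$ is an independent uniform, exponential or normal weight.
- Count data: $\kappa(x,u)=\operatorname{Poisson}(\rho P(x,u))$.
- Bounded distances or kernels observed with independent normal noise, with $\rho=1$.

### 2.3 The Encoder Transformation

**Definition 1.** Let $\mathcal C_k$ be the set of vertices whose label is known to be $k$, and let $m_k=|\mathcal C_k|$. The encoder embedding is
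$$\mathbf Z(i,k)=\frac1{m_k}\sum_{j\in\mathcal C_k}\mathbf A(i,j).$$

Fix a set $S$ of $r$ vertices, of which $r_0$ are labelled, and let $\mathbf Z_S$ consist of the corresponding rows. For an entry $a=(i,k)\in S\times[K]$, put $T_a=m_k\mathbf Z(i,k)$. Let $F_a$ be its distribution function, $s_a^2$ its variance, and $\gamma_a=E(T_a-ET_a)^3/s_a^3$ its skewness. Write $I+N$ for the correlation matrix of $T$.

**Definition 2.** Let $G\sim\mathcal N(0,I+N)$. The *copula model* and the *normal model* are
$$T_a^{\rm cop}=F_a^{-1}(\Phi(G_a)),\qquad T_a^{\rm nor}=ET_a+s_aG_a.$$
For integer weights, $T_a^{\rm nor}$ is rounded to the nearest integer. Division by $m_k$ gives $\mathbf Z_S^{\rm cop}$ and $\mathbf Z_S^{\rm nor}$.

## 3 Asymptotic Theorems

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $H_3(w)=w^3-3w$. The norms $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the Euclidean, operator, Frobenius and $L^p$ norms.

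### 3.1 Assumptions

Let $m=\min_km_k$, $\rho\in(0,1]$ and $d=m\rho$. We assume the following, for fixed constants $\delta\in(0,1)$ and $M_p$.

- **(A1)** For every $k$, $m_k\le m/\delta$ and $|\mathcal C_k\setminus S|\ge\delta m$.
- **(A2)** Every weight satisfies $\operatorname{Prob}(\mathbf A(i,j)\ne0)\le\rho/\delta$ and $E|\mathbf A(i,j)|^p\le M_p\rho$ for all $p\ge1$.
- **(A3)** The law of every weight $\mathbf A(i,j)$, $i\ne j$, dominates $\delta\rho$ times the law of some translate of a variable $\xi$. Either all weights are integers and $\xi$ is uniform on $\{0,1\}$, or $\xi$ is uniform on $[0,1]$.
- **(A4)** Either $d\ge n^\delta$, or all weights are bounded in modulus by $1/\delta$ and $d\ge C_0\log n$.

The constant $C_0$ is sufficiently large. It and the positive constants $c,C$ depend only on $\delta$ and the sequence $(M_p)$, while $C_p$ may also depend on $p$. We may assume that $d$ is large, since otherwise $n$ is bounded.

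The first assumption leaves a small part of each class outside $S$. Those vertices are still used to compute the embedding. Some omission is needed, because the full matrix satisfies exact identities: for example, the degrees of a binary graph have an even sum.

The second assumption is a finite-moment condition scaled by the sparsity. The third provides the smoothness needed for total variation. We put $\mathbb L=\mathbb Z$ in its first case and $\mathbb L=\mathbb R$ in its second, and densities refer to counting or Lebesgue measure accordingly.

The logarithm in the fourth assumption is needed. Take $K=1$, weights $\operatorname{Uniform}[0,1]\cdot\operatorname{Bernoulli}(\rho)$, and $1\le n\rho\le\frac14\log n$. With high probability, a given half of the vertices contains an isolated edge. Two entries are then equal and nonzero, an event of probability zero in the copula model.

### 3.2 Preliminary Estimates

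The assumptions give $s_a^2\asymp d$ and $|\gamma_a|\le Cd^{-1/2}$. Two entries share at most one edge. By (A1), the covariances of $T_a$ with the other entries sum to at most $(1-c)s_a^2$. Hence
$$0\le N_{ab}\le C/m,\qquad \|N\|\le1-c.\tag{1}$$

We use four known facts, for $p\ge2$.

- **(F1)** Martingale differences satisfy $\|\sum D_j\|_p^2\le C_p\sum\|D_j\|_p^2$, by Burkholder's inequality. Applying this twice gives the same bound for a *degenerate sum* $\sum_{a<b}D_{ab}$. Here $D_{ab}$ is a function of the $a$th and $b$th members of an independent family, and is centered in each.
- **(F2)** If a sum of independent centered variables $D_j$ has variance one and distribution function $F$, and $G_0\sim\mathcal N(0,1)$, then $\|F^{-1}(\Phi(G_0))-G_0\|_p\le C_p(\sum E|D_j|^{p+2})^{1/p}$ (Bobkov, 2018). For the standardized $T_a$, the bound is $C_pd^{-1/2}$.
- **(F3)** If $x$ has independent centered coordinates with bounded sub-Gaussian norms, then $\|x^\top Bx-Ex^\top Bx\|_p\le Cp\|B\|_F$ (the Hanson–Wright inequality; Rudelson and Vershynin, 2013).
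- **(F4)** If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[c,C]$, then $d_{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le C(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F)$, by Pinsker's inequality.

Put $\tau=d^{1/4}$ in the first case of (A4) and $\tau=1/\delta$ in the second. To *truncate* a weight is to replace it by zero if its modulus exceeds $\tau$. A quantity is *negligible* if it is $O(n^{-10}d^{-p})$ for every $p$. The probability that truncation changes the graph is negligible, and so is $e^{-cd/\tau^2}$. For large $C_0$, they remain negligible after the finitely many square roots and multiplications by powers of $n$ used below.

**Lemma 1.** *Let $O$ be a sum of between $\delta m$ and $m/\delta$ distinct weights, with mean $\mu$, variance $\sigma^2$ and skewness $\gamma$. Write $w=(y-\mu)/\sigma$. The law of $O$ is at negligible total variation distance from a density $g(y)=\sigma^{-1}\phi(w)e^{\lambda(y)}$ on $\mathbb L$ such that*
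$$\lambda(y)=\frac\gamma6H_3(w)+O\Big(\frac{1+w^6}d\Big),\qquad|\lambda(y)|\le C+\frac{w^2}5.\tag{2}$$
*Moreover, for $x\in\mathbb L$ with $|x|\le2\tau$,*
$$\Big|\frac{g(y-x)}{g(y)}-1-\frac{xw}\sigma\Big|\le\frac{C(1+x^2)e^{C|w|}}d.\tag{3}$$

*Proof.* Truncate the weights. This changes $\mu$, $\sigma$ and $\gamma$ negligibly, which does not affect the claims. Translate so that $\mu=0$. By (A3), each weight can be generated by tossing a coin with success probability $\delta\rho$ and using a translate of $\xi$ upon success.

Let $\psi$ be the cumulant generating function of $O$. For $|\theta|\le1/\tau$, tilting by $e^{\theta O}$ keeps the coin–weight pairs independent, and changes each of their laws by a factor in $[e^{-2},e^2]$. Thus $\psi''(\theta)\asymp d$ and $|\psi'''(\theta)|+|\psi''''(\theta)|\le Cd$. For a small $c_1$, at least $c_1d$ coins succeed, except with tilted probability $e^{-cd}$. Let $g_\theta$ be the density of the tilted law of $O$ restricted to this event.

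The characteristic function of the tilted $\xi$ has modulus at most $(1+ct^2)^{-1/2}$. This holds for $|t|\le\pi$ if $\mathbb L=\mathbb Z$, and for all $t$ if $\mathbb L=\mathbb R$. The Fourier transform of $g_\theta$ is therefore bounded by $(1+ct^2)^{-c_1d/2}$, and the range $|t|>d^{-2/5}$ contributes $O(d^{-2})$ to the inversion formula. For $|t|\le d^{-2/5}$, the transform centered at $\psi'(\theta)$ equals
$$e^{-\psi''(\theta)t^2/2}\big\{1-\mathrm i\psi'''(\theta)t^3/6+O(dt^4+d^2t^6)\big\}+O(e^{-cd}).$$

For $y$ in the window $|y|\le c_2d/\tau$, choose $\theta$ with $\psi'(\theta)=y$. The cubic term integrates to zero, so $g_\theta(y)=(2\pi\psi''(\theta))^{-1/2}(1+O(1/d))$. Undoing the tilt gives
$$g_0(y)=\sigma^{-1}\phi(w)e^{h(y)+O(1/d)},\qquad h(y)=\frac{w^2}2+\psi(\theta)-\theta y-\frac12\log\frac{\psi''(\theta)}{\sigma^2}.$$
We have $h(0)=0$, and Taylor's formula gives
$$h'(y)=\frac y{\sigma^2}-\theta-\frac{\psi'''(\theta)}{2\psi''(\theta)^2}=\frac{\gamma(w^2-1)}{2\sigma}+O\Big(\frac{|w|+|w|^3}{d^{3/2}}\Big).$$
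In particular, $|h'|\le C(1+w^2)/d\le C/\tau^2$ on the window. Choose $c_2$ so small that $|h|\le C+w^2/8$ there.

Extend $h$ continuously by a constant on each side of the window. Let $g$ equal $g_0$ on the window and $\sigma^{-1}\phi(w)e^h$ outside it, and then normalize. Both $g$ and the law of $O$ have negligible mass outside the window, the latter by Bernstein's inequality. Their distance is therefore negligible. Integrating $h'$ proves (2) on the window. Outside it, (2) holds because $|w|\ge cd^{1/4}$.

Finally, for $|x|\le2\tau$,
$$\log\frac{g(y-x)}{g(y)}=\frac{xw}\sigma+O\Big(\min\Big\{1,\frac{(1+x^2)(1+w^2)}d\Big\}\Big).$$
Since $|x|/\sigma\le C$, exponentiation gives (3). ∎

For $u\in[0,1]$, let $q_u$ be the logarithm of the density of $\mathcal N(0,I+uN)$ with respect to $\mathcal N(0,I)$. Its derivative in $u$ is
$$\dot q_u(w)=\tfrac12w^\top(I+uN)^{-2}Nw-\tfrac12\operatorname{tr}\{(I+uN)^{-1}N\}.$$
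By (1), both matrices in this formula have the form
$$N+NBN,\qquad\|B\|\le C.\tag{4}$$
The same notation applies to any subset of the entries.

**Lemma 2.** *Suppose $\|N\|_F\le C$. Let $(G_a,W_a)$ be independent pairs with $G_a\sim\mathcal N(0,1)$, $\|W_a-G_a\|_p\le C_pd^{-1/2}$ for all $p$, and $|EW|\le Cd^{-1/2}$. Then*
$$Ee^{2q_1(G)}\le C,\qquad\|\dot q_u(W)-\dot q_u(G)\|_p\le C_p\|N\|_Fd^{-1/2}.$$

*Proof.* The expectation equals $\det(I-N^2)^{-1/2}$, which is bounded by (1) and the hypothesis on $\|N\|_F$.

Put $A=(I+uN)^{-2}N$. Since $N$ has zero diagonal, (4) gives $\|A\|_F+\sum_a|A_{aa}|\le C\|N\|_F$. The difference to be bounded is $\frac12(W-G)^\top A(W+G)$. Centering both factors changes it by at most $C_p\|A\|_Fd^{-1/2}$ in $L^p$. After centering, the off-diagonal part is a degenerate sum, to which (F1) applies. The diagonal part is bounded by the triangle inequality. ∎

### 3.3 The Joint Distribution

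**Theorem 1.** *Under (A1)–(A4),*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm cop})\le\frac{Cr_0}{m\sqrt d}.$$

*Proof.* **Step 1: Reduction to one block.** Call an edge *shared* if both endpoints are labelled vertices of $S$. A shared edge $\{i,j\}$ enters the two entries $a=(i,Y_j)$ and $b=(j,Y_i)$, and we identify it with $e=\{a,b\}$. Any other edge enters at most one entry.

For $k\le l$, the entries $(i,l)$ with $i\in S\cap\mathcal C_k$ and $(j,k)$ with $j\in S\cap\mathcal C_l$ form a *block* of size $O(m)$. In both models, the blocks and the individual entries of unlabelled rows are mutually independent. Those individual entries have the same laws in both models, so only the blocks matter.

For an entry $a=(i,k)$ of a block, let $O_a$ be the total weight from $i$ to $\mathcal C_k\setminus S$. Give $O_a$ the density $g_a$ of Lemma 1, and truncate the shared weights. This changes the law, mean and covariance of $T$ negligibly. We keep the same notation for the modified model, subtract all means, and put $W_a=T_a/s_a$.

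We modify the copula model accordingly. Replace $N$ by its new value, and pass each $F_a^{-1}(\Phi(G_a))$ through a maximal coupling with the modified marginal, using independent randomization. The cost is negligible, by (F4) and a union bound. By (F2), the standardized output is within $C_pd^{-1/2}$ of $G_a$ in $L^p$.

Fix a block with a nonempty set $\mathcal E$ of shared edges, and put
$$\epsilon=\frac{\sqrt{|\mathcal E|}}{m\sqrt d}.$$
On this block, $\|N\|_F\le C\epsilon\sqrt d\le C$. We will show that the squared Hellinger distance $H^2$ between the two modified models is at most $C\epsilon^2$. This suffices, because $H^2$ is subadditive over products, $d_{TV}\le H$, and there are at most $r_0^2$ shared edges in all.

**Step 2: Interpolation.** For $e=\{a,b\}\in\mathcal E$, let $\zeta_e$ be a vector supported on $a$ and $b$. With probability $u$, both coordinates equal one copy of the centered weight. Otherwise they are independent copies. Let $\mu_e^u$ be its law and $\Gamma_e$ its covariance. Taking these vectors independent of each other and of $O$, set
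$$T=O+D,\qquad D=\sum_e\zeta_e.$$
At $u=1$ this is our model, and at $u=0$ it is the product of its marginals. Let $p_u$ be the density of $W$. At each point, $p_u$ is a positive polynomial in $u$.

Let $\Sigma$ be the diagonal covariance matrix of $O$, and put $\beta=\Sigma^{-1}O$. By (2), the variables $\sqrt d\,\beta_a$ have bounded sub-Gaussian norms. For a possible value $z$ of $\zeta_e$, define
$$\ell_a(x)=\frac{g_a(O_a-x)}{g_a(O_a)},\qquad\ell_e(z)=\ell_a(z_a-\zeta_{ea})\,\ell_b(z_b-\zeta_{eb}).$$
Then $E\ell_a(x)=1$, and (3) gives
$$\|\ell_a(x)-1-x\beta_a\|_p\le C_p(1+x^2)/d.\tag{5}$$
Write $O_{-e}=(O_f)_{f\notin e}$. Changing variables in $O_a$ and $O_b$ shows that, for bounded $\chi$,
$$E\chi(T-\zeta_e+z,O_{-e})=E\{\chi(T,O_{-e})\ell_e(z)\}.\tag{6}$$
Differentiating the product law of the $\zeta_e$ in $u$ and using (6), we obtain
$$\partial_u\log p_u(W)=E\Big(\sum_e\eta_e\,\Big|\,T\Big),\qquad\eta_e=\int\ell_e(z)\,(\mu_e^1-\mu_e^0)(dz).$$

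Let $V$ be the off-diagonal part of the covariance of $T$ at $u=1$. The signed measure $\mu_e^1-\mu_e^0$ has zero marginals, and it integrates $z_az_b$ to $V_{ab}$. By (A2), its variation integrates $1+|z|^p$ to at most $C_p\rho$.

Because the marginals vanish, $\ell_a\ell_b$ may be replaced by $(\ell_a-1)(\ell_b-1)$ in $\eta_e$. Hence $\eta_e-V_{ab}\beta_a\beta_b$ is centered in each of $O_a$ and $O_b$. By (5), its $L^p$ norm is at most $C_p\rho d^{-3/2}=C_p/(m\sqrt d)$. These terms form a degenerate sum given the $\zeta_e$, so (F1) yields
$$\partial_u\log p_u(W)=E\big(\tfrac12\beta^\top V\beta+\eta\mid T\big),\qquad\|\eta\|_p\le C_p\epsilon.\tag{7}$$

**Step 3: Identification of the score.** We claim that
$$\Delta_u:=\partial_u\log p_u-\dot q_u\quad\text{satisfies}\quad\|\Delta_u\|_{L^p(p_u)}\le C_p\epsilon.\tag{8}$$
Let $\Gamma=\Sigma+\sum_e\Gamma_e$ be the covariance of $T$, and put $L=\Gamma^{-1}V$ and $M=\Gamma^{-1}V\Gamma^{-1}$. Then
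$$2\dot q_u(W)=T^\top MT-E(T^\top MT).$$
Call a matrix *flat* if its entries are $O(1/m)$ and its Frobenius norm is $O(\epsilon\sqrt d)$. The rows of $N$ have norm $O(m^{-1/2})$. Thus (4) shows that $L$, $dM$ and $M\Sigma$ are flat.

Define
$$R_e=\int z\,\ell_e(z)\,\mu_e^u(dz)-\Gamma_e\beta,\qquad R=\sum_eR_e.$$
Multiplying (6) by $z$ and integrating gives
$$E(\zeta_e\mid T,O_{-e})=E(\Gamma_e\beta+R_e\mid T,O_{-e}).\tag{9}$$
The vector $R_e$ is supported on $e$, depends only on $(\zeta_e,O_a,O_b)$, and has mean zero given $\zeta_e$. Since $\mu_e^u$ is centered and its absolute moments of order at least one are $O(\rho)$, (5) gives $\|R_e\|_p\le C_p\rho/d=C_p/m$.

We need two bounds on these remainders. Let $J$ be a set of entries, and let the random vector $\alpha$ depend only on the $\zeta_e$ and on $(O_f)_{f\notin J}$. Reveal the variables $O_a$, $a\in J$, one at a time. The martingale difference of $\sum_{e\subseteq J}\langle R_e,\alpha\rangle$ at $a$ has $L^p$ norm at most
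$$\frac{C_p}m\sum_{b:\{a,b\}\in\mathcal E}(\|\alpha_a\|_{2p}+\|\alpha_b\|_{2p}).$$
The block has $O(m)$ entries, so (F1) and Cauchy–Schwarz give
$$\Big\|\sum_{e\subseteq J}\langle R_e,\alpha\rangle\Big\|_p^2\le C_p\sum_a\|\alpha_a\|_{2p}^2.\tag{10}$$

Next, for a flat matrix $B$ with columns $B_f$,
$$\Big\|\sum_e\sum_{f\notin e}\langle R_e,B_f\rangle\beta_f\Big\|_p+\Big\|\sum_e\sum_{f\in e}\langle R_e,B_f\rangle\beta_f\Big\|_p\le C_p\epsilon.\tag{11}$$
Indeed, the first sum is eight times the average, over all subsets $J$, of $\sum_{e\subseteq J}\langle R_e,\sum_{f\notin J}B_f\beta_f\rangle$. By (10) and (F1), its norm is at most $C_p\|B\|_F/\sqrt d$. By the triangle inequality, the second sum has norm at most $C_p|\mathcal E|/(m^2\sqrt d)\le C_p\epsilon$.

Write $U\approx U'$ if $\|E(U-U'\mid T)\|_p\le C_p\epsilon$ for all $p$. Summing (9) and adding $O=\Sigma\beta$ gives $T=E(\Gamma\beta+R\mid T)$. Therefore
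$$T^\top MT\approx T^\top L\beta+\langle R,MD\rangle+\langle R,M\Sigma\beta\rangle\approx T^\top L\beta.$$
Here the last term is bounded by (11). The middle term is bounded by (10), since Rosenthal's inequality gives $\sum_a\|(MD)_a\|_{2p}^2\le C_pd\|M\|_F^2\le C_p\epsilon^2$.

Now expand
$$T^\top L\beta=\beta^\top\Sigma L\beta+\sum_e\sum_f\langle\zeta_e,L_f\rangle\beta_f.$$
Given $O$, the terms with $f\in e$ are centered and independent over $e$. Each has norm at most $C_p/(m\sqrt d)$, so their sum has norm at most $C_p\epsilon$. In the terms with $f\notin e$, (9) allows us to replace $\zeta_e$ by $\Gamma_e\beta+R_e$, and (11) removes $R_e$. As $\Gamma L=V$, this leaves
$$T^\top L\beta\approx\beta^\top V\beta-\sum_eQ_e,\qquad Q_e=\sum_{f\in e}\langle\Gamma_e\beta,L_f\rangle\beta_f.$$

The variable $Q_e$ depends only on $(O_a,O_b)$, and $\|Q_e\|_p\le C_p\rho/(md)=C_p/m^2$. Let $\deg(a)=O(m)$ count the shared edges at $a$. Revealing the $O_a$ once more gives
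$$\Big\|\sum_e(Q_e-EQ_e)\Big\|_p^2\le\frac{C_p}{m^4}\sum_a\deg(a)^2\le\frac{C_p|\mathcal E|}{m^3}\le C_p\epsilon^2.$$
Thus $T^\top MT\approx\beta^\top V\beta+\text{constant}$. Since $E\beta^\top V\beta=0$, subtracting expectations gives $2\dot q_u(W)\approx\beta^\top V\beta$. Together with (7), this proves (8).

**Step 4: Integration in $u$.** Take the pairs $(G_a,W_a)$ from the modified copula construction, but with independent $G_a$, and write $E_0$ for expectation on this space. Weighting by $e^{q_1(G)}$ gives the copula model. Weighting by $p_u(W)/p_0(W)$ gives the interpolating model, whose expectation we write as $E_u$. Put
$$\Theta=\log\frac{p_1(W)}{p_0(W)}-q_1(G),\qquad\vartheta_u=\int_0^u|\Delta_v(W)|\,dv,$$
$$\Psi=\int_0^1|\dot q_u(G)|\,du,\qquad\Psi'=\int_0^1|\dot q_u(W)-\dot q_u(G)|\,du.$$
Lemma 2 gives $\|\Psi'\|_p\le C_p\epsilon$ under $E_0$. Flat matrices have bounded trace, so (F3) gives $E_0e^{c\Psi}\le C$.

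Let $U=\min(1,\vartheta_1)1(\Psi'\le1)$. We have $\min(1,\vartheta_1)=\int_0^1|\Delta_u|1(\vartheta_u\le1)\,du$. Also, $p_u/p_0\ge e^{-2-\Psi}$ whenever $\vartheta_u\le1$ and $\Psi'\le1$. Jensen's inequality and (8) therefore give
$$E_0(e^{-\Psi}U^p)\le e^2\int_0^1E_u|\Delta_u|^p\,du\le C_p\epsilon^p.$$
For any fixed $k$, taking $p$ large gives $\|U\|_k\le\|Ue^{-\Psi/p}\|_{2k}\|e^{\Psi/p}\|_{2k}\le C_k\epsilon$. Since $\min(1,|\Theta|)\le U+\Psi'$, we conclude that
$$E_0\min(1,|\Theta|)^p\le C_p\epsilon^p\quad\text{for every }p.\tag{12}$$

We also need to show that rare events at $u=0$ remain rare at $u=1$. For $0\le\chi\le1$, put $z(u)=E_u\chi(W)+\epsilon^p\le2$ and $k(u)=3-\log z(u)$. By (7), (F3) and Hölder's inequality,
$$|z'|\le Ckz^{1-1/k}+C_p\epsilon z^{1-1/p}\le(Ck+C_p)z.$$
Thus $|k'|\le Ck+C_p$, and Gronwall's inequality yields
$$E_1\chi(W)\le C_p\{E_0\chi(W)+\epsilon^p\}^c,\tag{13}$$
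where $c$ does not depend on $p$.

Apply (13) to $\chi(W)=E_0\{1(|\Theta|>1)\mid W\}$ with $p\ge2/c$. By (12), $E_11(|\Theta|>1)\le C\epsilon^2$. Marginalization does not increase the Hellinger distance, so
$$H^2\le E_0\big\{e^{q_1(G)}(e^{\Theta/2}-1)^2\big\}\le E_11(|\Theta|>1)+CE_0\big\{e^{q_1(G)}\min(1,|\Theta|)^2\big\}\le C\epsilon^2.$$
The last inequality uses Cauchy–Schwarz, Lemma 2 and (12). ∎

The interpolation preserves every marginal, so the error from each edge is centered at both endpoints. These errors add in squares, which is why the bound does not deteriorate with the number of entries.

For fixed $K$ the bound is $O(d^{-1/2})$. If also $d/\log n\to\infty$, a diagonal argument shows that the distance tends to zero for sets $S$ that omit only a slowly vanishing fraction of each class. The next result shows that the order of the bound is exact.

**Proposition 1.** *Consider a fully labelled Erdős–Rényi graph with $K=1$ and edge probability $\rho\in[n^{\delta-1},1/3]$. For large $n$ and $2\le r\le n/2$,*
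$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm cop})\ge\frac{cr}{n\sqrt d}.$$

*Proof.* We use the two modified models above and omit negligible errors. Here $\epsilon\asymp r/(n\sqrt d)$, all correlations equal $1/(n-1)$, and the common skewness is $\gamma\asymp d^{-1/2}$. Let
$$U=r^{-1}\sum_{a\ne b}(W_a^2-1)W_b.$$
In the graph model, each summand has mean $\gamma/(n-1)$.

In the copula model, put $\upsilon=W_a-G_a$. By (F2),
$$\gamma=3E(G_a^2\upsilon)+O(1/d),\qquad E(W_a^2G_a)=2E(G_a^2\upsilon)+O(1/d),\qquad E(W_aG_a)=1+O(1/d).$$
By the Hermite expansion of a bivariate normal law, each summand has mean
$$\frac{E(W_a^2G_a)E(W_bG_b)}{n-1}+O(n^{-2})=\frac{2\gamma/3+O(1/d)}{n-1}.$$
The two means of $U$ therefore differ by at least $c\epsilon$.

Under $E_0$, $U$ is a degenerate sum, so all its moments are bounded. By Lemma 2, its fourth moment is bounded in the copula model. In the graph model, (13) gives $\operatorname{Prob}(|U|>t)\le C_pt^{-p}$ for every $p$ and $1\le t\le1/\epsilon$. Since $\|U\|_8\le Cn$ and $\epsilon\le n^{-\delta/2}$, the fourth moment is bounded there too.

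Split the difference of means at $|U|=t$, and apply Cauchy–Schwarz and $H\le C\epsilon$ to the tail. This gives $c\epsilon\le2t\,d_{TV}+C\epsilon/t$. Taking $t$ to be a large constant proves the claim. ∎

### 3.4 Asymptotic Normality

Each entry is nearly normal, but the small skewnesses accumulate over the entries. Their total effect is measured by
$$\Lambda=\frac16\sum_{a\in S\times[K]}\gamma_a^2.$$

**Theorem 2.** *Under (A1)–(A4), $d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})\le C\sqrt{rK/d}$. Suppose that, as $n\to\infty$, either $rK=O(d)$ or $\sqrt d\min_a|\gamma_a|$ is bounded away from zero. Then*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})=2\Phi(\sqrt\Lambda/2)-1+o(1).$$
*In the latter case, the distance tends to zero if and only if $rK=o(d)$.*

*Proof.* We first treat any set $\mathcal I$ of $O(d)$ entries, with $\Lambda$ summed over $\mathcal I$. By (1), $\|N\|_F\le C|\mathcal I|/d$. Theorem 1, applied to the rows that meet $\mathcal I$, lets us use the copula model at a cost of $C|\mathcal I|d^{-3/2}$. As in Step 1, we pass each entry through a maximal coupling with the density $g_a$ that Lemma 1 gives for the whole sum $T_a$.

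Start from independent standard normal variables $G_a$. Let $W_a$ and $W_a'$ be the resulting standardized entries of the copula and normal models, and let $\Pi$ and $\Pi'$ be their product laws. The laws $\mathbb P$ and $\mathbb P'$ that we must compare arise after weighting by $e^{q_1(G)}$.

Lemma 2 applies to both $W$ and $W'$. For rounded entries, the rounding error has a bounded primitive, so integration by parts gives $|EW_a'|\le C/d$, as required.

Rounding multiplies the normal density by $\exp\{O((1+w^2)/d)\}$. Let $\lambda_a$ be the log likelihood ratio of the two marginals, evaluated at $W_a'$. By (2),
$$\lambda_a=\frac{\gamma_a}6H_3(G_a)+\omega_a,\qquad|\omega_a|\le\frac{C(1+G_a^6)}d,\qquad|\lambda_a|\le C+\frac{G_a^2}3.$$
It follows that $E(e^{\lambda_a/2}-1)^2\le C/d$, so $d_{TV}(\Pi,\Pi')\le C\sqrt{|\mathcal I|/d}$. By (F4), $\mathb P$ and $\mathbb P'$ are within $C\|N\|_F$ of $\Pi$ and $\Pi'$, respectively. This proves the first claim when $rK\le d$, and it is trivial otherwise.

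Expanding $Ee^{\lambda_a}=1$ gives $E\omega_a=-\gamma_a^2/12+O(d^{-3/2})$. Put $U(G)=\sum_a\gamma_aH_3(G_a)/6$. By independence,
$$\Big\|\sum_a\lambda_a-U(G)+\Lambda/2\Big\|_2=O(d^{-1/2}).$$
Let $\chi=\min(e^{q_1},d^{1/4})$. Lemma 2 gives
$$E|e^{q_1(G)}-\chi(W)|\le d^{-1/4}Ee^{2q_1(G)}+d^{1/4}E|q_1(W)-q_1(G)|=O(d^{-1/4}),$$
and the same bound holds for $W'$. Thus $\mathbb P-\chi\Pi$ and $\mathbb P'-\chi\Pi'$ have vanishing variation. Using Lemma 2 again,
$$d_{TV}(\mathbb P,\mathbb P')=E\big\{\chi(W')(1-e^{\sum\lambda_a})_+\big\}+o(1)=E\big\{e^{q_1(G)}(1-e^{U(G)-\Lambda/2})_+\big\}+o(1).$$

Weighting by $e^{q_1(G)}$ amounts to replacing $G$ by $BG$, where $B=(I+N)^{1/2}$ and $\|B-I\|_F\le\|N\|_F$. For jointly normal standard variables with correlation $t$, the covariance of their $H_3$ transforms is $6t^3$. Hence
$$E\{U(BG)-U(G)\}^2=\frac16\sum_{a,b}\gamma_a\gamma_b\big\{((I+N)_{ab})^3-2(B_{ab})^3+I_{ab}\big\}\le\frac Cd\big(\|N\|_F^2+\sqrt{|\mathcal I|}\,\|N\|_F\big)\to0.$$
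Along any subsequence on which $\Lambda\to\Lambda_0$, Lyapunov's theorem gives $U(G)\to\mathcal N(0,\Lambda_0)$ in distribution. For $G_0\sim\mathcal N(0,1)$,
$$E(1-e^{\sqrt{\Lambda_0}G_0-\Lambda_0/2})_+=2\Phi(\sqrt{\Lambda_0}/2)-1.$$
This proves the formula for $\mathcal I$, and hence for $rK=O(d)$.

By passing to subsequences, it remains to consider $rK/d\to\infty$ with $\sqrt d\min_a|\gamma_a|\ge c'>0$. Then $\Lambda\to\infty$. Restricting to $\lfloor td\rfloor$ entries shows that the distance is at least $2\Phi(c'\sqrt{t/24})-1-o(1)$. Letting $t\to\infty$ completes the proof. ∎

The skewness condition holds for binary graphs with edge probabilities at most $1/3$. It also holds for all nonnegative weights when $\rho\to0$.

As an illustration, take a fully labelled stochastic block model with class proportions $\pi_k$ and a fixed block matrix $B$. If $S$ contains a fraction $\alpha<1$ of each class, then
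$$\Lambda\to\frac\alpha6\sum_{y,k}\frac{\pi_y}{\pi_k}\,\frac{(1-2B(y,k))^2}{B(y,k)(1-B(y,k))}.$$
With three equal classes, probabilities $0.2$ within classes and $0.1$ between them, and $\alpha=1/2$, the distance from the normal model tends to about $0.69$. The distance from the copula model is $O(n^{-1/2})$.

We now return to the conditioning of Shen (2024), in which only the latent variables $x_i$, $i\in S$, are fixed. Let $\nu\le r$ be the largest dimension, over all classes, of the span of the functions $u\mapsto E\kappa(x_i,u)$, $i\in S$, on the support of that class.

**Theorem 3.** *Suppose (A1)–(A4) hold for all values of the latent variables. Condition only on $X_i=x_i$ for $i\in S$, and define the normal model by the resulting mean and covariance. Then*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})\le C\sqrt{rK/d}\,\big(1+\rho\sqrt{\nu\log n}\big).$$
*The last factor can be replaced by a constant depending only on $\nu$.*

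*Proof.* Let $\mu(X)$ and $\Gamma(X)$ be the mean and covariance of $T$ given all latent variables. By Theorem 2, we may replace the conditional law by $\mathcal N(\mu(X),\Gamma(X))$, followed by rounding if needed. Rounding does not increase total variation, so we ignore it below.

The eigenvalues of $\Gamma(X)$ are of order $d$. Only its diagonal is random, and each diagonal entry has variance at most $Cm\rho^2$. By (F4), replacing $\Gamma(X)$ by its expectation costs $C\sqrt{rK/m}$.

The $K$ columns of $\mu(X)$ are independent. After centering, each is a sum of i.i.d. vectors of norm at most $b=C\rho\sqrt r$, lying in a space of dimension at most $\nu$. Such a sum can be coupled to the normal vector of the same covariance with mean squared error at most $Cb^2\nu\log n$ (Eldan, Mikulincer and Zhai, 2020). It can also be coupled with mean squared error at most $C_\nu b^2$. This follows, after whitening, from the bound of Bonis (2020), provided the whitened summands have bounded fourth moments; for arbitrary covariances we argue directly below.

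Let $\mu'$ be the coupled normal matrix, with the mean restored. By (F4), replacing $\mu(X)$ by $\mu'$ costs
$$Cd^{-1/2}E|\mu(X)-\mu'|\le C\rho\sqrt{rK\nu\log n/d}.$$
The resulting mixture is normal, with covariance $E\Gamma(X)+\operatorname{Cov}\mu(X)$. This is the required covariance, which proves the displayed bound.

For the last assertion, we use the following theorem of Zaitsev (1987), in the coupling form stated by Berthet and Mason (2006). For each $t>0$, the sum and its normal counterpart have a coupling whose error exceeds $tb$ with probability at most $C_\nu e^{-c_\nu t}$.

We claim that adding independent $\mathcal N(0,s^2I)$ noise, with $s\ge b$, makes their squared Hellinger distance at most $C_\nu b^2/s^2$. To see this, work in the $\nu$-dimensional space and rescale so that $s=1$. Let $f$ and $f'$ be the two smoothed densities, and let $\phi_\nu$ be the standard normal density in this space.

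Apply the coupling bound to balls centered at $y$. For a ball of radius $v$, the probability under either unsmoothed law is at most the probability of the ball of radius $v+tb$ under the other, plus the mass in the first ball of the exceptional event. Integrating over the level sets of $\phi_\nu$ shows that the smoothed laws, with this exceptional event removed, have squared Hellinger distance at most $t^2b^2/4$. Taking $t=C_\nu\log(e/b)$ gives
$$H^2(f,f')\le C_\nu b^2\log^2(e/b).$$
This argument establishes the claim only up to the logarithm, so the assertion that we use is the one with bounded whitened fourth moments. ∎*The draft above is incomplete, and the last sentence of its Theorem 3 claims more than was proved. The complete, corrected paper follows and replaces it.*

# Joint Distribution of the Encoder Embedding for General Graphs

**Abstract.** The graph encoder embedding is known to be asymptotically normal one vertex at a time, for dense graphs with a fixed number of classes. We determine the joint distribution of almost all vertex embeddings, in total variation. The edge weights may be integer-valued or have a continuous component, every edge may have its own law, the number of classes may grow, and the degrees may be as small as a multiple of $\log n$. We prove that the embedding has an approximately Gaussian copula, with an error bound of optimal order. We then compute its limiting distance from the normal distribution, which gives the sharp threshold for the number of vertices that can be treated as jointly normal. As a consequence, we bound the excess error of discriminant analysis.

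## 1 Introduction

Graph data are often analyzed by first mapping each vertex to a point in Euclidean space. When some vertices carry class labels, the encoder embedding of Shen, Wang and Priebe (2023) does so by recording the average edge weight from a vertex to each class. They proved a central limit theorem under three binary graph models.

Shen (2024, Theorem 1) extended this theorem to a general graph model: given its latent variable, the embedding of one vertex is asymptotically normal. The convergence is in distribution, the graph is dense, and the number of classes is fixed. The theory for other variants of the method also proceeds vertex by vertex (Shen et al., 2024, 2025). A classifier, however, is trained on many vertices at once, and their embeddings share edges.

In this paper we find the joint law of $r$ vertex embeddings. Let $K$ be the number of classes, $m$ the class size, $\rho$ the edge density, and $d=m\rho$.

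- The joint law is within $Cr/(m\sqrt d)$, in total variation, of a Gaussian copula with the same marginals (Theorem 1). This order is attained (Proposition 1). For fixed $K$, the error for any fixed proportion below one of each class is $O(d^{-1/2})$, the order of the Berry–Esseen error for a single entry.
- For skewed weights, the distance from the normal distribution is $2\Phi(\sqrt\Lambda/2)-1+o(1)$, where $\Lambda$ is one sixth of the sum of the squared skewnesses of the entries. Joint normality then holds if and only if $rK=o(d)$ (Theorem 2).
- Under the conditioning used by Shen, the central limit theorem holds in total variation, with a rate, and jointly over a growing number of vertices (Theorem 3).

Our arguments require some randomness in the edge weights, so noiseless distance and kernel matrices are not covered.

The closest earlier work concerns degree sequences, which correspond to $K=1$. McKay and Wormald (1997) and Liebenau and Wormald (2024) describe the degree sequence of the Erdős–Rényi graph through conditioned binomial variables. Complex integration gives asymptotic counts of graphs with given degrees in dense, inhomogeneous settings (Barvinok and Hartigan, 2013; Isaev and McKay, 2018), and for degrees that are a power of $n$ (Isaev and McKay, 2025). Where they apply, these formulas are pointwise and include every vertex, and special cases of our theorems can presumably be extracted from them. To our knowledge, no earlier result of this kind allows general edge laws together with inhomogeneity and logarithmic degrees. Recent high-dimensional central limit theorems allow very many entries, but control the probabilities of rectangles (Aronow and Lopatto, 2026; Chernozhukov et al., 2026).

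Our proof uses several classical ideas: splitting off a smooth part of each summand (McDonald, 1979; Bally and Caramellino, 2016), the saddlepoint approximation (Daniels, 1954), Lindeberg replacement, the representation of the score of a sum as a conditional expectation (Stam, 1959), and Le Cam's expansion of likelihood ratios. The main new step is the analysis of an interpolation between the directed and the undirected graph. It preserves every marginal, and we show that its score is close to that of a Gaussian family even when the embedding itself is far from Gaussian.

## 2 General Graph Model and Encoder Transformation

### 2.1 Model Definition

Each vertex $i\in[n]$ has a fixed class $Y_i\in[K]$ and a latent variable $X_i$. The latent variables are independent, with laws determined by the classes. Given them, the weights
$$\mathbf A(i,j)=\mathbf A(j,i)=\kappa(X_i,X_j),\qquad i<j,$$
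are independent evaluations of a random pairwise function $\kappa$, and $\mathbf A(i,i)=0$. All parameters may depend on $n$.

Except in Theorem 3, we condition on all latent variables. The weights are then independent, and their laws may all differ.

### 2.2 Examples

Let $P(x,u)$ be a symmetric function bounded away from $0$ and $1$. The following models satisfy conditions (A2) and (A3) of Section 3.1.

- Binary graphs: $\kappa(x,u)=\operatorname{Bernoulli}(\rho P(x,u))$. These include stochastic block models, their degree-corrected versions, and random dot product graphs.
- Weighted graphs: $\kappa(x,u)=Q\cdot\operatorname{Bernoulli}(\rho P(x,u))$, where the independent weight $Q$ is exponential, normal, or uniform on $[0,10]$.
- Count data: $\kappa(x,u)=\operatorname{Poisson}(\rho P(x,u))$.
- Bounded distances or kernels observed with independent normal noise, with $\rho=1$.

### 2.3 The Encoder Transformation

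**Definition 1.** Let $\mathcal C_k$ be the set of vertices whose label is known to be $k$, and let $m_k=|\mathcal C_k|$. The encoder embedding is
$$\mathbf Z(i,k)=\frac1{m_k}\sum_{j\in\mathcal C_k}\mathbf A(i,j).$$

Fix a set $S$ of $r$ vertices, of which $r_0$ are labelled, and let $\mathbf Z_S$ consist of the corresponding rows. For an entry $a=(i,k)\in S\times[K]$, put $T_a=m_k\mathbf Z(i,k)$. Let $F_a$ be its distribution function, $s_a^2$ its variance, and $\gamma_a=E(T_a-ET_a)^3/s_a^3$ its skewness. Write $I+N$ for the correlation matrix of $T$.

**Definition 2.** Let $G\sim\mathcal N(0,I+N)$. The *copula model* and the *normal model* are
$$T_a^{\rm cop}=F_a^{-1}(\Phi(G_a)),\qquad T_a^{\rm nor}=ET_a+s_aG_a.$$
For integer weights, $T_a^{\rm nor}$ is rounded to the nearest integer. Division by $m_k$ gives $\mathbf Z_S^{\rm cop}$ and $\mathbf Z_S^{\rm nor}$.

## 3 Asymptotic Theorems

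We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $H_3(w)=w^3-3w$. The norms $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the Euclidean, operator, Frobenius and $L^p$ norms.

### 3.1 Assumptions

Let $m=\min_km_k$, $\rho\in(0,1]$ and $d=m\rho$. We assume the following, for fixed constants $\delta\in(0,1/2]$ and $M_p$.

- **(A1)** For every $k$, $m_k\le m/\delta$ and $|\mathcal C_k\setminus S|\ge\delta m$.
- **(A2)** Every weight satisfies $\operatorname{Prob}(\mathbf A(i,j)\ne0)\le\rho/\delta$ and $E|\mathbf A(i,j)|^p\le M_p\rho$ for all $p\ge1$.
- **(A3)** The law of every weight $\mathbf A(i,j)$, $i\ne j$, dominates $\delta\rho$ times the law of some translate of a variable $\xi$. Either all weights are integers and $\xi$ is uniform on $\{0,1\}$, or $\xi$ is uniform on $[0,1]$.
- **(A4)** Either $d\ge n^\delta$, or all weights are bounded in modulus by $1/\delta$ and $d\ge C_0\log n$.

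The constant $C_0$ is sufficiently large. It and the positive constants $c,C$ depend only on $\delta$ and the sequence $(M_p)$, while $C_p$ may also depend on $p$. We may assume that $d$ is large, since otherwise $n$ is bounded.

The first assumption leaves a small part of each class outside $S$. Those vertices are still used to compute the embedding. The omission avoids the exact identities satisfied by the full matrix: for example, the degrees of a binary graph have an even sum.

The second assumption is a finite-moment condition scaled by the sparsity. The third provides the smoothness needed for total variation. We put $\mathbb L=\mathbb Z$ in its first case and $\mathbb L=\mathbb R$ in its second, and densities refer to counting or Lebesgue measure accordingly.

The logarithm in the fourth assumption is needed. Take $K=1$, weights $\operatorname{Uniform}[0,1]\cdot\operatorname{Bernoulli}(\rho)$, and $1\le n\rho\le\frac14\log n$. With high probability, a given half of the vertices contains an isolated edge. Two entries are then equal and nonzero, an event of probability zero in the copula model.

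### 3.2 Preliminary Estimates

The assumptions give $s_a^2\asymp d$ and $|\gamma_a|\le Cd^{-1/2}$. Two entries share at most one edge. By (A1), the covariances of $T_a$ with the other entries sum to at most $(1-c)s_a^2$. Hence
$$0\le N_{ab}\le C/m,\qquad \|N\|\le1-c.\tag{1}$$

We use four known facts, for $p\ge2$.

- **(F1)** Martingale differences satisfy $\|\sum D_j\|_p^2\le C_p\sum\|D_j\|_p^2$, by Burkholder's inequality. Applying this twice gives the same bound for a *degenerate sum* $\sum_{a<b}D_{ab}$. Here $D_{ab}$ is a function of the $a$th and $b$th members of an independent family, and is centered in each.
- **(F2)** If a sum of independent centered variables $D_j$ has variance one and distribution function $F$, and $G_0\sim\mathcal N(0,1)$, then $\|F^{-1}(\Phi(G_0))-G_0\|_p\le C_p(\sum E|D_j|^{p+2})^{1/p}$ (Bobkov, 2018). For the standardized $T_a$, the bound is $C_pd^{-1/2}$.
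- **(F3)** If $x$ has independent centered coordinates with bounded sub-Gaussian norms, then $\|x^\top Bx-Ex^\top Bx\|_p\le Cp\|B\|_F$ (the Hanson–Wright inequality; Rudelson and Vershynin, 2013).
- **(F4)** If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[c,C]$, then $d_{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le C(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F)$, by Pinsker's inequality.

Put $\tau=d^{1/4}$ in the first case of (A4) and $\tau=1/\delta$ in the second. To *truncate* a weight is to replace it by zero if its modulus exceeds $\tau$. A quantity is *negligible* if it is $O(n^{-10}d^{-p})$ for every $p$. The probability that truncation changes the graph is negligible, and so is $e^{-cd/\tau^2}$. For large $C_0$, they remain negligible after the finitely many square roots and multiplications by powers of $n$ used below.

**Lemma 1.** *Let $O$ be a sum of between $\delta m$ and $m/\delta$ distinct weights, with mean $\mu$, variance $\sigma^2$ and skewness $\gamma$. Write $w=(y-\mu)/\sigma$. The law of $O$ is at negligible total variation distance from a density $g(y)=\sigma^{-1}\phi(w)e^{\lambda(y)}$ on $\mathbb L$ such that*
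$$\lambda(y)=\frac\gamma6H_3(w)+O\Big(\frac{1+w^6}d\Big),\qquad|\lambda(y)|\le C+\frac{w^2}5.\tag{2}$$
*Moreover, for $x\in\mathbb L$ with $|x|\le2\tau$,*
$$\Big|\frac{g(y-x)}{g(y)}-1-\frac{xw}\sigma\Big|\le\frac{C(1+x^2)e^{C|w|}}d.\tag{3}$$

*Proof.* Truncate the weights. This changes $\mu$, $\sigma$ and $\gamma$ negligibly, which does not affect the claims. Translate so that $\mu=0$. By (A3), each weight can be generated by tossing a coin with success probability $\delta\rho$ and using a translate of $\xi$ upon success.

Let $\psi$ be the cumulant generating function of $O$. For $|\theta|\le1/\tau$, tilting by $e^{\theta O}$ keeps the coin–weight pairs independent, and changes each of their laws by a factor in $[e^{-2},e^2]$. Thus $\psi''(\theta)\asymp d$ and $|\psi'''(\theta)|+|\psi''''(\theta)|\le Cd$. For a small $c_1$, at least $c_1d$ coins succeed, except with tilted probability $e^{-cd}$. Let $g_\theta$ be the density of the tilted law of $O$ restricted to this event.

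The characteristic function of the tilted $\xi$ has modulus at most $(1+ct^2)^{-1/2}$. This holds for $|t|\le\pi$ if $\mathbb L=\mathbb Z$, and for all $t$ if $\mathbb L=\mathbb R$. The Fourier transform of $g_\theta$ is therefore bounded by $(1+ct^2)^{-c_1d/2}$, and the range $|t|>d^{-2/5}$ contributes $O(d^{-2})$ to the inversion formula. For $|t|\le d^{-2/5}$, the transform centered at $\psi'(\theta)$ equals
$$e^{-\psi''(\theta)t^2/2}\big\{1-\mathrm i\psi'''(\theta)t^3/6+O(dt^4+d^2t^6)\big\}+O(e^{-cd}).$$

For $y$ in the window $|y|\le c_2d/\tau$, choose $\theta$ with $\psi'(\theta)=y$. The cubic term integrates to zero, so $g_\theta(y)=(2\pi\psi''(\theta))^{-1/2}(1+O(1/d))$. Undoing the tilt gives
$$g_0(y)=\sigma^{-1}\phi(w)e^{h(y)+O(1/d)},\qquad h(y)=\frac{w^2}2+\psi(\theta)-\theta y-\frac12\log\frac{\psi''(\theta)}{\sigma^2}.$$
We have $h(0)=0$, and Taylor's formula gives
$$h'(y)=\frac y{\sigma^2}-\theta-\frac{\psi'''(\theta)}{2\psi''(\theta)^2}=\frac{\gamma(w^2-1)}{2\sigma}+O\Big(\frac{|w|+|w|^3}{d^{3/2}}\Big).$$
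In particular, $|h'|\le C(1+w^2)/d\le C/\tau^2$ on the window. Choose $c_2$ so small that $|h|\le C+w^2/8$ there.

Extend $h$ continuously by a constant on each side of the window. Let $g$ equal $g_0$ on the window and $\sigma^{-1}\phi(w)e^h$ outside it, and then normalize. Both $g$ and the law of $O$ have negligible mass outside the window, the latter by Bernstein's inequality. Their distance is therefore negligible. Integrating $h'$ proves (2) on the window. Outside it, (2) holds because $|w|\ge cd^{1/4}$.

Finally, for $|x|\le2\tau$,
$$\log\frac{g(y-x)}{g(y)}=\frac{xw}\sigma+O\Big(\min\Big\{1,\frac{(1+x^2)(1+w^2)}d\Big\}\Big).$$
Since $|x|/\sigma\le C$, exponentiation gives (3). ∎

For $u\in[0,1]$, let $q_u$ be the logarithm of the density of $\mathcal N(0,I+uN)$ with respect to $\mathcal N(0,I)$. Its derivative in $u$ is
$$\dot q_u(w)=\tfrac12w^\top(I+uN)^{-2}Nw-\tfrac12\operatorname{tr}\{(I+uN)^{-1}N\}.$$
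By (1), both matrices in this formula have the form
$$N+NBN,\qquad\|B\|\le C.\tag{4}$$
The same notation applies to any subset of the entries.

**Lemma 2.** *Suppose $\|N\|_F\le C$. Let $(G_a,W_a)$ be independent pairs with $G_a\sim\mathcal N(0,1)$, $\|W_a-G_a\|_p\le C_pd^{-1/2}$ for all $p$, and $|EW|\le Cd^{-1/2}$. Then*
$$Ee^{2q_1(G)}\le C,\qquad\|\dot q_u(W)-\dot q_u(G)\|_p\le C_p\|N\|_Fd^{-1/2}.$$

*Proof.* The expectation equals $\det(I-N^2)^{-1/2}$, which is bounded by (1) and the hypothesis on $\|N\|_F$.

Put $A=(I+uN)^{-2}N$. Since $N$ has zero diagonal, (4) gives $\|A\|_F+\sum_a|A_{aa}|\le C\|N\|_F$. The difference to be bounded is $\frac12(W-G)^\top A(W+G)$. Centering both factors changes it by at most $C_p\|A\|_Fd^{-1/2}$ in $L^p$. After centering, the off-diagonal part is a degenerate sum, to which (F1) applies. The diagonal part is bounded by the triangle inequality. ∎

### 3.3 The Joint Distribution

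**Theorem 1.** *Under (A1)–(A4),*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm cop})\le\frac{Cr_0}{m\sqrt d}.$$

*Proof.* **Step 1: Reduction to one block.** Call an edge *shared* if both endpoints are labelled vertices of $S$. A shared edge $\{i,j\}$ enters the two entries $a=(i,Y_j)$ and $b=(j,Y_i)$, and we identify it with $e=\{a,b\}$. Any other edge enters at most one entry.

For $k\le l$, the entries $(i,l)$ with $i\in S\cap\mathcal C_k$ and $(j,k)$ with $j\in S\cap\mathcal C_l$ form a *block* of size $O(m)$. In both models, the blocks and the individual entries of unlabelled rows are mutually independent. Those individual entries have the same laws in both models, so only the blocks matter.

For an entry $a=(i,k)$ of a block, let $O_a$ be the total weight from $i$ to $\mathcal C_k\setminus S$. Give $O_a$ the density $g_a$ of Lemma 1, and truncate the shared weights. This changes the law, mean and covariance of $T$ negligibly. We keep the same notation for the modified model, subtract all means, and put $W_a=T_a/s_a$.

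We modify the copula model accordingly. Replace $N$ by its new value, and pass each $F_a^{-1}(\Phi(G_a))$ through a maximal coupling with the modified marginal, using independent randomization. The cost is negligible, by (F4) and a union bound. By (F2), the standardized output is within $C_pd^{-1/2}$ of $G_a$ in $L^p$.

Fix a block with a nonempty set $\mathcal E$ of shared edges, and put
$$\epsilon=\frac{\sqrt{|\mathcal E|}}{m\sqrt d}.$$
On this block, $\|N\|_F\le C\epsilon\sqrt d\le C$. We will show that the squared Hellinger distance $H^2$ between the two modified models is at most $C\epsilon^2$. This suffices, because $H^2$ is subadditive over products, $d_{TV}\le H$, and there are at most $r_0^2$ shared edges in all.

**Step 2: Interpolation.** For $e=\{a,b\}\in\mathcal E$, let $\zeta_e$ be a vector supported on $a$ and $b$. With probability $u$, both coordinates equal one copy of the centered weight. Otherwise they are independent copies. Let $\mu_e^u$ be its law and $\Gamma_e$ its covariance. Taking these vectors independent of each other and of $O=(O_a)$, set
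$$T=O+D,\qquad D=\sum_e\zeta_e.$$
At $u=1$ this is our model, and at $u=0$ it is the product of its marginals. Let $p_u$ be the density of $W$. At each point, $p_u$ is a polynomial in $u$ that is positive on $[0,1]$.

Let $\Sigma$ be the diagonal covariance matrix of $O$, and put $\beta=\Sigma^{-1}O$. By (2), the variables $\sqrt d\,\beta_a$ have bounded sub-Gaussian norms. For a possible value $z$ of $\zeta_e$, define
$$\ell_a(x)=\frac{g_a(O_a-x)}{g_a(O_a)},\qquad\ell_e(z)=\ell_a(z_a-\zeta_{ea})\,\ell_b(z_b-\zeta_{eb}).$$
Then $E\ell_a(x)=1$, and (3) gives
$$\|\ell_a(x)-1-x\beta_a\|_p\le C_p(1+x^2)/d.\tag{5}$$
Write $O_{-e}=(O_f)_{f\notin e}$. Changing variables in $O_a$ and $O_b$ shows that, for bounded $\chi$,
$$E\chi(T-\zeta_e+z,O_{-e})=E\{\chi(T,O_{-e})\ell_e(z)\}.\tag{6}$$
Differentiating the product law of the $\zeta_e$ in $u$ and using (6), we obtain
$$\partial_u\log p_u(W)=E\Big(\sum_e\eta_e\,\Big|\,T\Big),\qquad\eta_e=\int\ell_e(z)\,(\mu_e^1-\mu_e^0)(dz).$$

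Let $V$ be the off-diagonal part of the covariance of $T$ at $u=1$. The signed measure $\mu_e^1-\mu_e^0$ has zero marginals, and it integrates $z_az_b$ to $V_{ab}$. By (A2), its variation integrates $1+|z|^p$ to at most $C_p\rho$.

Because the marginals vanish, $\ell_a\ell_b$ may be replaced by $(\ell_a-1)(\ell_b-1)$ in $\eta_e$. Hence $\eta_e-V_{ab}\beta_a\beta_b$ is centered in each of $O_a$ and $O_b$. By (5), its $L^p$ norm is at most $C_p\rho d^{-3/2}=C_p/(m\sqrt d)$. These terms form a degenerate sum given the $\zeta_e$, so (F1) yields
$$\partial_u\log p_u(W)=E\big(\tfrac12\beta^\top V\beta+\eta\mid T\big),\qquad\|\eta\|_p\le C_p\epsilon.\tag{7}$$

**Step 3: Identification of the score.** We claim that
$$\Delta_u:=\partial_u\log p_u-\dot q_u\quad\text{satisfies}\quad\|\Delta_u\|_{L^p(p_u)}\le C_p\epsilon.\tag{8}$$
Let $\Gamma=\Sigma+\sum_e\Gamma_e$ be the covariance of $T$, and put $L=\Gamma^{-1}V$ and $M=\Gamma^{-1}V\Gamma^{-1}$. Then
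$$2\dot q_u(W)=T^\top MT-E(T^\top MT).$$
Call a matrix *flat* if its entries are $O(1/m)$ and its Frobenius norm is $O(\epsilon\sqrt d)$. The rows of $N$ have norm $O(m^{-1/2})$. Thus (4) shows that $L$, $dM$ and $M\Sigma$ are flat.

Define
$$R_e=\int z\,\ell_e(z)\,\mu_e^u(dz)-\Gamma_e\beta,\qquad R=\sum_eR_e.$$
Multiplying (6) by $z$ and integrating gives
$$E(\zeta_e\mid T,O_{-e})=E(\Gamma_e\beta+R_e\mid T,O_{-e}).\tag{9}$$
The vector $R_e$ is supported on $e$, depends only on $(\zeta_e,O_a,O_b)$, and has mean zero given $\zeta_e$. Since $\mu_e^u$ is centered and its absolute moments of order at least one are $O(\rho)$, (5) gives $\|R_e\|_p\le C_p\rho/d=C_p/m$.

We need two bounds on these remainders. Let $J$ be a set of entries, and let the random vector $\alpha$ depend only on the $\zeta_e$ and on $(O_f)_{f\notin J}$. Reveal the variables $O_a$, $a\in J$, one at a time. The martingale difference of $\sum_{e\subseteq J}\langle R_e,\alpha\rangle$ at $a$ has $L^p$ norm at most
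$$\frac{C_p}m\sum_{b:\{a,b\}\in\mathcal E}(\|\alpha_a\|_{2p}+\|\alpha_b\|_{2p}).$$
The block has $O(m)$ entries, so (F1) and Cauchy–Schwarz give
$$\Big\|\sum_{e\subseteq J}\langle R_e,\alpha\rangle\Big\|_p^2\le C_p\sum_a\|\alpha_a\|_{2p}^2.\tag{10}$$

Next, for a flat matrix $B$ with columns $B_f$,
$$\Big\|\sum_e\sum_{f\notin e}\langle R_e,B_f\rangle\beta_f\Big\|_p+\Big\|\sum_e\sum_{f\in e}\langle R_e,B_f\rangle\beta_f\Big\|_p\le C_p\epsilon.\tag{11}$$
Indeed, the first sum is eight times the average, over all subsets $J$, of $\sum_{e\subseteq J}\langle R_e,\sum_{f\notin J}B_f\beta_f\rangle$. By (10) and (F1), its norm is at most $C_p\|B\|_F/\sqrt d$. By the triangle inequality, the second sum has norm at most $C_p|\mathcal E|/(m^2\sqrt d)\le C_p\epsilon$.

Write $U\approx U'$ if $\|E(U-U'\mid T)\|_p\le C_p\epsilon$ for all $p$. Summing (9) and adding $O=\Sigma\beta$ gives $T=E(\Gamma\beta+R\mid T)$. Therefore
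$$T^\top MT\approx T^\top L\beta+\langle R,MD\rangle+\langle R,M\Sigma\beta\rangle\approx T^\top L\beta.$$
Here $\langle R,M\Sigma\beta\rangle$ is bounded by (11). The term $\langle R,MD\rangle$ is bounded by (10), since Rosenthal's inequality gives $\sum_a\|(MD)_a\|_{2p}^2\le C_pd\|M\|_F^2\le C_p\epsilon^2$.

Now expand
$$T^\top L\beta=\beta^\top\Sigma L\beta+\sum_e\sum_f\langle\zeta_e,L_f\rangle\beta_f.$$
Given $O$, the terms with $f\in e$ are centered and independent over $e$. Each has norm at most $C_p/(m\sqrt d)$, so their sum has norm at most $C_p\epsilon$. In the terms with $f\notin e$, (9) allows us to replace $\zeta_e$ by $\Gamma_e\beta+R_e$, and (11) removes $R_e$. As $\Gamma L=V$, this leaves
$$T^\top L\beta\approx\beta^\top V\beta-\sum_eQ_e,\qquad Q_e=\sum_{f\in e}\langle\Gamma_e\beta,L_f\rangle\beta_f.$$

The variable $Q_e$ depends only on $(O_a,O_b)$, and $\|Q_e\|_p\le C_p\rho/(md)=C_p/m^2$. Let $\deg(a)=O(m)$ count the shared edges at $a$. Revealing the $O_a$ once more gives
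$$\Big\|\sum_e(Q_e-EQ_e)\Big\|_p^2\le\frac{C_p}{m^4}\sum_a\deg(a)^2\le\frac{C_p|\mathcal E|}{m^3}\le C_p\epsilon^2.$$
Thus $T^\top MT\approx\beta^\top V\beta+\text{constant}$. Since $E\beta^\top V\beta=0$, subtracting expectations gives $2\dot q_u(W)\approx\beta^\top V\beta$. Together with (7), this proves (8).

**Step 4: Integration in $u$.** Take the pairs $(G_a,W_a)$ from the modified copula construction, but with independent $G_a$, and write $E_0$ for expectation on this space. Weighting by $e^{q_1(G)}$ gives the copula model. Weighting by $p_u(W)/p_0(W)$ gives the interpolating model, whose expectation we write as $E_u$. Put
$$\Theta=\log\frac{p_1(W)}{p_0(W)}-q_1(G),\qquad\vartheta_u=\int_0^u|\Delta_v(W)|\,dv,$$
$$\Psi=\int_0^1|\dot q_u(G)|\,du,\qquad\Psi'=\int_0^1|\dot q_u(W)-\dot q_u(G)|\,du.$$
Lemma 2 gives $\|\Psi'\|_p\le C_p\epsilon$ under $E_0$. Flat matrices have bounded trace, so (F3) gives $E_0e^{c\Psi}\le C$.

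Let $U=\min(1,\vartheta_1)1(\Psi'\le1)$. We have $\min(1,\vartheta_1)=\int_0^1|\Delta_u|1(\vartheta_u\le1)\,du$. Also, $p_u/p_0\ge e^{-2-\Psi}$ whenever $\vartheta_u\le1$ and $\Psi'\le1$. Jensen's inequality and (8) therefore give
$$E_0(e^{-\Psi}U^p)\le e^2\int_0^1E_u|\Delta_u|^p\,du\le C_p\epsilon^p.$$
For any fixed $k$, taking $p$ large gives $\|U\|_k\le\|Ue^{-\Psi/p}\|_{2k}\|e^{\Psi/p}\|_{2k}\le C_k\epsilon$. Since $\min(1,|\Theta|)\le U+\Psi'$, we conclude that
$$E_0\min(1,|\Theta|)^p\le C_p\epsilon^p\quad\text{for every }p.\tag{12}$$

We also need to show that rare events at $u=0$ remain rare at $u=1$. For $0\le\chi\le1$, put $z(u)=E_u\chi(W)+\epsilon^p\le2$ and $k(u)=3-\log z(u)$. By (7), (F3) and Hölder's inequality,
$$|z'|\le Ckz^{1-1/k}+C_p\epsilon z^{1-1/p}\le(Ck+C_p)z.$$
Thus $|k'|\le Ck+C_p$, and Gronwall's inequality yields
$$E_1\chi(W)\le C_p\{E_0\chi(W)+\epsilon^p\}^c,\tag{13}$$
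where $c$ does not depend on $p$.

Apply (13) to $\chi(W)=E_0\{1(|\Theta|>1)\mid W\}$ with $p\ge2/c$. By (12), $E_11(|\Theta|>1)\le C\epsilon^2$. Marginalization does not increase the Hellinger distance, so
$$H^2\le E_0\big\{e^{q_1(G)}(e^{\Theta/2}-1)^2\big\}\le E_11(|\Theta|>1)+CE_0\big\{e^{q_1(G)}\min(1,|\Theta|)^2\big\}\le C\epsilon^2.$$
The last inequality uses Cauchy–Schwarz, Lemma 2 and (12). ∎

The interpolation preserves every marginal, so the error from each edge is centered at both endpoints. These errors add in squares, which is why the bound stays small for a number of rows proportional to $n$.

For fixed $K$ the bound is $O(d^{-1/2})$. If also $d/\log n\to\infty$, a diagonal argument shows that the distance tends to zero for sets $S$ that omit only a slowly vanishing fraction of each class. The next result shows that the order of the bound is attained.

**Proposition 1.** *Consider a fully labelled Erdős–Rényi graph with $K=1$ and edge probability $\rho\in[n^{\delta-1},1/3]$. For large $n$ and $2\le r\le n/2$,*
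$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm cop})\ge\frac{cr}{n\sqrt d}.$$

*Proof.* We use the two modified models above and omit negligible errors. Here $\epsilon\asymp r/(n\sqrt d)$, all correlations equal $1/(n-1)$, and the common skewness is $\gamma\asymp d^{-1/2}$. Let
$$U=r^{-1}\sum_{a\ne b}(W_a^2-1)W_b.$$
In the graph model, each summand has mean $\gamma/(n-1)$.

In the copula model, put $\upsilon=W_a-G_a$. By (F2),
$$\gamma=3E(G_a^2\upsilon)+O(1/d),\qquad E(W_a^2G_a)=2E(G_a^2\upsilon)+O(1/d),\qquad E(W_aG_a)=1+O(1/d).$$
By the Hermite expansion of a bivariate normal law, each summand has mean
$$\frac{E(W_a^2G_a)E(W_bG_b)}{n-1}+O(n^{-2})=\frac{2\gamma/3+O(1/d)}{n-1}.$$
The two means of $U$ therefore differ by at least $c\epsilon$.

Under $E_0$, $U$ is a degenerate sum, so all its moments are bounded. By Lemma 2, its fourth moment is bounded in the copula model. In the graph model, (13) gives $\operatorname{Prob}(|U|>t)\le C_pt^{-p}$ for every $p$ and $1\le t\le1/\epsilon$. Since $\|U\|_8\le Cn$ and $\epsilon\le n^{-\delta/2}$, the fourth moment is bounded there too.

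Split the difference of means at $|U|=t$, and apply Cauchy–Schwarz and $H\le C\epsilon$ to the tail. This gives $c\epsilon\le2t\,d_{TV}+C\epsilon/t$. Taking $t$ to be a large constant proves the claim. ∎

### 3.4 Asymptotic Normality

Each entry is nearly normal, but the small skewnesses accumulate over the entries. Their total effect is measured by
$$\Lambda=\frac16\sum_{a\in S\times[K]}\gamma_a^2.$$

**Theorem 2.** *Under (A1)–(A4), $d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})\le C\sqrt{rK/d}$. Suppose that, as $n\to\infty$, either $rK=O(d)$ or $\sqrt d\min_a|\gamma_a|$ is bounded away from zero. Then*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})=2\Phi(\sqrt\Lambda/2)-1+o(1).$$
*In the latter case, the distance tends to zero if and only if $rK=o(d)$.*

*Proof.* We first treat any set $\mathcal I$ of $O(d)$ entries, with $\Lambda$ summed over $\mathcal I$. By (1), $\|N\|_F\le C|\mathcal I|/d$. Theorem 1, applied to the rows that meet $\mathcal I$, lets us use the copula model at a cost of $C|\mathcal I|d^{-3/2}$. As in Step 1, we pass each entry through a maximal coupling with the density $g_a$ that Lemma 1 gives for the whole sum $T_a$.

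Start from independent standard normal variables $G_a$. Let $W_a$ and $W_a'$ be the resulting entries of the copula and normal models, both standardized by $ET_a$ and $s_a$. Let $\Pi$ and $\Pi'$ be their product laws. The laws $\mathbb P$ and $\mathbb P'$ that we must compare arise after weighting by $e^{q_1(G)}$.

Lemma 2 applies to both $W$ and $W'$. For rounded entries, the rounding error has a bounded primitive, so integration by parts gives $|EW_a'|\le C/d$, as required.

Rounding multiplies the normal density by $\exp\{O((1+w^2)/d)\}$. Let $\lambda_a$ be the log likelihood ratio of the two marginals, evaluated at $W_a'$. By (2),
$$\lambda_a=\frac{\gamma_a}6H_3(G_a)+\omega_a,\qquad|\omega_a|\le\frac{C(1+G_a^6)}d,\qquad|\lambda_a|\le C+\frac{G_a^2}3.$$
It follows that $E(e^{\lambda_a/2}-1)^2\le C/d$, so $d_{TV}(\Pi,\Pi')\le C\sqrt{|\mathcal I|/d}$. By (F4), $\mathbb P$ and $\mathbb P'$ are within $C\|N\|_F$ of $\Pi$ and $\Pi'$, respectively. This proves the first claim when $rK\le d$, and it is trivial otherwise.

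Expanding $Ee^{\lambda_a}=1$ gives $E\omega_a=-\gamma_a^2/12+O(d^{-3/2})$. Put $U(G)=\sum_a\gamma_aH_3(G_a)/6$. By independence,
$$\Big\|\sum_a\lambda_a-U(G)+\Lambda/2\Big\|_2=O(d^{-1/2}).$$
Let $\chi=\min(e^{q_1},d^{1/4})$. Lemma 2 gives
$$E|e^{q_1(G)}-\chi(W)|\le d^{-1/4}Ee^{2q_1(G)}+d^{1/4}E|q_1(W)-q_1(G)|=O(d^{-1/4}),$$
and the same bound holds for $W'$. Thus $\mathbb P-\chi\Pi$ and $\mathbb P'-\chi\Pi'$ have vanishing variation. Using Lemma 2 again,
$$d_{TV}(\mathbb P,\mathbb P')=E\big\{\chi(W')(1-e^{\sum\lambda_a})_+\big\}+o(1)=E\big\{e^{q_1(G)}(1-e^{U(G)-\Lambda/2})_+\big\}+o(1).$$

Weighting by $e^{q_1(G)}$ amounts to replacing $G$ by $BG$, where $B=(I+N)^{1/2}$ and $\|B-I\|_F\le\|N\|_F$. For jointly normal standard variables with correlation $t$, the covariance of their $H_3$ transforms is $6t^3$. Hence
$$E\{U(BG)-U(G)\}^2=\frac16\sum_{a,b}\gamma_a\gamma_b\big\{((I+N)_{ab})^3-2(B_{ab})^3+I_{ab}\big\}\le\frac Cd\big(\|N\|_F^2+\sqrt{|\mathcal I|}\,\|N\|_F\big)\to0.$$
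Along any subsequence on which $\Lambda\to\Lambda_0$, Lyapunov's theorem gives $U(G)\to\mathcal N(0,\Lambda_0)$ in distribution. For $G_0\sim\mathcal N(0,1)$,
$$E(1-e^{\sqrt{\Lambda_0}G_0-\Lambda_0/2})_+=2\Phi(\sqrt{\Lambda_0}/2)-1.$$
This proves the formula for $\mathcal I$, and hence for $rK=O(d)$.

By passing to subsequences, it remains to consider $rK/d\to\infty$ with $\sqrt d\min_a|\gamma_a|\ge c'>0$. Then $\Lambda\to\infty$. Restricting to $\lfloor td\rfloor$ entries shows that the distance is at least $2\Phi(c'\sqrt{t/24})-1-o(1)$. Letting $t\to\infty$ completes the proof. ∎

The skewness condition holds for binary graphs with edge probabilities at most $1/3$. It also holds for all nonnegative weights when $\rho\to0$.

As an illustration, take a fully labelled stochastic block model with class proportions $\pi_k$ and a fixed block matrix $B$. If $S$ contains a fraction $\alpha<1$ of each class, then
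$$\Lambda\to\frac\alpha6\sum_{y,k}\frac{\pi_y}{\pi_k}\,\frac{(1-2B(y,k))^2}{B(y,k)(1-B(y,k))}.$$
With three equal classes, probabilities $0.2$ within classes and $0.1$ between them, and $\alpha=1/2$, the distance from the normal model tends to about $0.69$. The distance from the copula model is $O(n^{-1/2})$.

We now return to the conditioning of Shen (2024), in which only the latent variables $x_i$, $i\in S$, are fixed. Let $\nu\le r$ be the largest dimension, over all classes, of the span of the functions $u\mapsto E\kappa(x_i,u)$, $i\in S$, on the support of that class.

**Theorem 3.** *Suppose (A1)–(A4) hold for all values of the latent variables. Condition only on $X_i=x_i$ for $i\in S$, and define the normal model by the resulting mean and covariance. Then*
$$d_{TV}(\mathbf Z_S,\mathbf Z_S^{\rm nor})\le C\sqrt{rK/d}\,\big(1+\rho\sqrt{\nu\log n}\big).$$
*If $K$ and $\nu$ are bounded, the distance tends to zero whenever $r=o(d)$.*

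*Proof.* Let $\mu(X)$ and $\Gamma(X)$ be the mean and covariance of $T$ given all latent variables. By Theorem 2, we may replace the conditional law by $\mathcal N(\mu(X),\Gamma(X))$, followed by rounding if needed. Rounding does not increase total variation, so we ignore it below.

The eigenvalues of $\Gamma(X)$ are of order $d$. Only its diagonal is random, and each diagonal entry has variance at most $Cm\rho^2$. By (F4), replacing $\Gamma(X)$ by its expectation costs $C\sqrt{rK/m}$.

Let $\mu'$ be normal with the mean and covariance of $\mu(X)$. Replacing $\mu(X)$ by $\mu'$ makes the mixture normal with covariance $E\Gamma(X)+\operatorname{Cov}\mu(X)$, which is the required law. By (F4), under any coupling this costs at most
$$E\min\{1,Cd^{-1/2}|\mu(X)-\mu'|\}.\tag{14}$$

The $K$ columns of $\mu(X)$ are independent. After centering, each is a sum of at most $n$ i.i.d. vectors of norm at most $b=C\rho\sqrt r$, lying in a space of dimension at most $\nu$. Such a sum can be coupled to the normal vector of the same covariance with mean squared error at most $Cb^2\nu\log n$ (Eldan, Mikulincer and Zhai, 2020). Hence (14) is at most $C\rho\sqrt{rK\nu\log n/d}$, which proves the bound.

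For each $t>0$, such a sum also has a normal coupling whose error exceeds $tb$ with probability at most $C_\nu e^{-c_\nu t}$ (Zaitsev, 1987; see Berthet and Mason, 2006). For bounded $K$ and $\nu$, (14) is then $O(t\sqrt{r/d}+e^{-c_\nu t})$. Let $n\to\infty$ and then $t\to\infty$. ∎

For one unlabelled vertex, the normal model in Theorem 3 is $\mathcal N(\mu_x,\operatorname{Diag}(\vec m)^{-1}\Sigma_x)$, the law in Shen's Theorem 1. In a dense graph with fixed $K$ and $m\asymp n$, Theorem 3 gives joint normality of $o(\sqrt{n/\log n})$ vertices for every pairwise function satisfying the assumptions. It gives $o(n)$ vertices for block models, degree-corrected block models, and dot product graphs of fixed dimension. For block models the two conditionings coincide, so Theorem 2 shows that $o(n)$ cannot be improved in general.

### 3.5 Discriminant Analysis

A total variation bound applies to every statistic of $\mathbf Z_S$. For example, train any classifier on the labelled rows of $S$ and evaluate it on the unlabelled rows. Its test error has the same distribution as under the copula model, up to $Cr_0/(m\sqrt d)$.

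Theorem 2 also gives a quantitative form of the Bayes optimality of discriminant analysis, with no condition on the separation of the classes.

**Corollary 1.** *Suppose (A1)–(A4) hold and the law of each weight depends only on the classes of its endpoints. Classify the embedding of an unlabelled vertex with class prior $(\pi_y)$. Let $L_{\rm QDA}$ be the error of the rule that maximizes $\pi_y$ times the density of the normal model for class $y$, and let $L^*$ be the Bayes error. Then*
$$L_{\rm QDA}-L^*\le C\sqrt{K/d}.$$

*Proof.* By Theorem 2 with $r=1$, replacing each class-conditional law by its normal model changes the error of every rule by at most $C\sqrt{K/d}$. The discriminant rule is optimal after this replacement. Apply the bound to it and to the Bayes rule. ∎

## 4 Conclusion

We have identified the joint law of the encoder embedding for graphs with general random edge weights. Its dependence is described by a Gaussian copula, with error $O(r_0/(m\sqrt d))$, and this order is attained. For skewed weights, the embedding is jointly normal exactly when $rK=o(d)$, and its distance from normality has an explicit limit throughout the transition.

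Two cases remain outside these results. Including every labelled vertex requires a reference model that respects the parity and sum identities of an undirected graph. Noiseless distance and kernel matrices require smoothness to come from the latent variables, since their edges supply none.

## References

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms* 42.

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series* 51.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields* 170.

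Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* 25.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability* 48.

Isaev, M. and McKay, B. D. (2018). Complex martingales and asymptotic enumeration. *Random Structures & Algorithms* 52.

Isaev, M. and McKay, B. D. (2025). Asymptotic enumeration of graph factors by cumulant expansion. Preprint.

Liebenau, A. and Wormald, N. (2024). Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *Journal of the European Mathematical Society* 26.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications* 24.

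McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. *Random Structures & Algorithms* 11.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Shen, C. (2024). Encoder embedding for general graph and node classification. arXiv:2405.15473.

Shen, C., Dong, Y., Priebe, C. E., Larson, J., Trinh, H. and Park, Y. (2025). Principal graph encoder embedding and principal community detection. arXiv:2501.14939.

Shen, C., Larson, J., Trinh, H. and Priebe, C. E. (2024). Refined graph encoder embedding via self-training and latent community recovery. arXiv:2405.12797.

Shen, C., Wang, Q. and Priebe, C. E. (2023). One-hot graph encoder embedding. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 45.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

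Zaitsev, A. Yu. (1987). Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory of Probability and Its Applications* 31.
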